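\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}
\newcommand{\T}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Eq}{\operatorname{Eq}}
\newcommand{\Ess}{\operatorname{Ess}}
\newcommand{\ind}{\operatorname{ind}}

\title[Generic solvability of the GMFG equations]{On the Graphon Mean Field Game Equations on the Torus: Solvability on Every Integrable Graphon for Generic Smooth Bounded Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies Graphon Mean Field Game equations on the torus whose bounded nonlocal couplings involve both the graphon average and the agent's own cluster. A solution exists whenever each cluster, with its network input frozen, has a totally disconnected set of equilibria. If the data are smooth and the own cluster acts only through the costs, then adding a generic smooth cost, depending on the cluster's mean field flow but not on its label, gives solvability on all integrable graphons at once. No smallness or monotonicity is needed, and ``generic'' cannot be replaced by ``every''. For separated convex Hamiltonians, a weak monotonicity condition gives unique solvability.
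\end{abstract}
\maketitle

\section{Introduction}

In Mean Field Game (MFG) theory, which originates with Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, an equilibrium of a large population is described by a backward Hamilton-Jacobi-Bellman (HJB) equation and a forward Fokker-Planck-Kolmogorov (FPK) equation. The Graphon MFG (GMFG) theory of Caines and Huang \cite{CH} places a cluster of agents at each node $\alpha\in[0,1]$ of a limit network with weights $g(\alpha,\beta)$. Each cluster has its own pair of equations and its own mean field $\mu(\alpha)$. The pair at $\alpha$ depends on the mean fields in two ways:
\begin{itemize}
\item through the graphon average $\int_0^1g(\alpha,\beta)\mu(\beta)\,d\beta$, a coupling which is compact in the label;
\item through $\mu(\alpha)$ itself, an intra-cluster coupling which is not.
\end{itemize}

With both couplings present, solvability was proved in \cite{CH} under a contraction condition. Caines, Ho, Huang, Jian and Song \cite{CHHJS} use Schauder's theorem instead. They take a quadratic Hamiltonian on the torus, a smooth graphon, and a running cost that is an abstract functional of the whole mean field flow, and they deduce uniqueness from strict monotonicity. Their existence statement holds for the integral cost which motivates it, but needs a further hypothesis in general (Section \ref{s:remarks}).

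When only the graphon average is present, Lacker and Soret \cite{LS} prove existence on $\R^d$ for all nonnegative integrable kernels, with bounded coefficients and compact actions, and uniqueness under an integrated Lasry--Lions condition. Djete \cite{Dj} treats moderate interactions and common noise, and Wang and Xia \cite{WX} treat Hilbert--Schmidt kernels of small norm. We know of no published general existence theorem for the case in which a single cluster already has several equilibria, a common situation without monotonicity \cite{BF}.

The present work addresses that case. The state space is the torus, the horizon is arbitrary, the graphon is only integrable, and the Hamiltonian need not be quadratic. The couplings are bounded and nonlocal (A\ref{a:H}). In this setting we prove the following.
\begin{itemize}
\item A solution exists if the clusters, with their graphon averages frozen, have totally disconnected sets of equilibria (Theorem \ref{t:exist}).
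\item Suppose the data are smooth in the momentum and in the own mean field, and the latter acts only through the costs. After adding a generic smooth intra-cluster cost, the equations are solvable for \emph{every} integrable graphon and \emph{every} initial condition (Theorem \ref{t:all}). The added cost does not depend on the label and, as in \cite{CHHJS}, it may depend on the whole flow. This is our main result.
\item For Lipschitz data with a drift that does not anticipate the own mean field, and a given graphon, the interactions need not be changed: a generic exogenous cost $V(t,\alpha,x)$, continuous in $\alpha$, suffices (Theorem \ref{t:exo}).
\item For separated convex Hamiltonians, a non-strict monotonicity condition weaker than the integrated one gives unique solvability. If the data are continuous in $\alpha$, the solution lies in the space used in \cite{CHHJS} (Theorem \ref{t:unique}).
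\end{itemize}
Proposition \ref{p:none} shows that the exceptional costs do occur, on every nonzero symmetric graphon.

There are two difficulties. First, the equilibria of a cluster form a nonconvex set which can jump with the network input. We keep only those detected by the fixed point index and apply a selection theorem for decomposable sets \cite{Fr,BC}. This use of the index on zero-dimensional fixed point sets is due to Bielawski and G\'orniewicz \cite{BG}, in the context of implicit differential equations.

Second, the network input ranges over an infinite dimensional set, so Sard's theorem does not produce one perturbation that is good for all inputs. We reduce all the frozen games to a family of finite dimensional maps with small metric entropy, and then perturb at random. Random perturbation is a standard route to genericity \cite{HSY}, and generic properties of first order MFGs are studied in \cite{BN}. The use of an erratic function of the label in Proposition \ref{p:none} is borrowed from Levy and McLennan \cite{LM}.

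Section \ref{s:setup} formulates the problem and Section \ref{s:reg} gives the PDE estimates. Existence, generic existence and uniqueness occupy Sections \ref{s:exist}, \ref{s:generic} and \ref{s:unique}. Section \ref{s:concl} discusses limitations. The Appendix lists notation and the results we quote.

\section{Problem setup}\label{s:setup}

Let $I=[0,1]$ and $Q=[0,T]\times\T$. Let $\mathcal P_1(\T)$ be the probability measures on $\T$ with the $1$-Wasserstein metric $d_1$, and put $\M=C([0,T];\mathcal P_1(\T))$. We regard $\M$ as a bounded closed convex subset of the separable Banach space $E$ of signed flows defined in the Appendix. On $\M$ we have $\|\nu-\nu'\|=\sup_td_1(\nu_t,\nu'_t)$. The sets
\[
K_r=\{\nu\in\M:[\nu]_{1/2}\le r\}
\]
are convex, and compact by the Arzel\`a--Ascoli theorem. Let $S^{1/2}$ be the set of measurable maps $\mu:I\to\M$ with values in some $K_r$.

A graphon is any $g\in L^1(I^2)$. It is assumed symmetric only where this is stated. For measurable $\mu:I\to\M$, define $G\mu\in L^1(I;E)$ by
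\[
G\mu(\alpha)=\int_Ig(\alpha,\beta)\mu(\beta)\,d\beta .
\]
The other data are initial laws $m_0(\alpha)$, a Hamiltonian $H(t,\alpha,x,p,\nu,z)$ and a terminal cost $h(\alpha,x,\nu,z)$. Here $\nu\in\M$ stands for the own mean field and $z\in E$ for the graphon average. The GMFG equations are
\begin{equation}\label{eq:gmfg}
\left\{\begin{array}{l}
\partial_tv+\frac12\Delta v-H(t,\alpha,x,\nabla v,\mu(\alpha),G\mu(\alpha))=0,\\[3pt]
\partial_t\mu=\frac12\Delta\mu+\operatorname{div}_x\big(\mu\,\partial_pH(t,\alpha,x,\nabla v,\mu(\alpha),G\mu(\alpha))\big),\\[3pt]
v(T,\alpha,x)=h(\alpha,x,\mu(\alpha),G\mu(\alpha)),\qquad\mu(0,\alpha)=m_0(\alpha).
\end{array}\right.
\end{equation}
A \emph{solution} is a pair $(v,\mu)$, measurable in $\alpha$, such that for a.e.\ $\alpha$ the function $v(\alpha)\in C^{1,2}(Q)$ solves the HJB equation classically and $\mu(\alpha)\in\M$ solves the FPK equation weakly.

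\medskip\noindent\emph{Example.} For smooth $b,\ell_0,\ell_2$, take $h=0$ and
\begin{equation}\label{eq:pair}
H=\tfrac12|p|^2-\nabla b(t,\alpha,x)\cdot p-\langle\nu_t,\ell_0(x,\cdot)\rangle-\langle z_t,\ell_2(x,\cdot)\rangle .
\end{equation}
An agent then controls $dX_t=(\nabla b+\mathbf a_t)\,dt+dW_t$. It pays $\frac12|\mathbf a_t|^2$ and pairwise costs for its own cluster and for its neighbours. The case $\ell_0=0$ is the model example of \cite{CHHJS}, and $\ell_0$ is an intra-cluster cost as in \cite{CH}.

\section{Some regularity results}\label{s:reg}

The symbol $\Psi$ denotes a positive increasing function, and $C$ a constant. Both may change from line to line.

\subsection{Parabolic equations}

Let $P_t=e^{t\Delta/2}$, $Jf(t)=\int_t^TP_{s-t}f(s)\,ds$ and $X=C([0,T];C^1(\T))$. For continuous $f$ and $\psi\in C^1(\T)$, a \emph{mild solution} of
\[
\partial_tw+\tfrac12\Delta w+f(t,x,\nabla w)=0,\qquad w(T)=\psi,
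\]
is a function $w\in X$ with $w=P_{T-\cdot}\psi+J[f(\cdot,\nabla w)]$.

Suppose $f$ is Lipschitz in its last variable. Since $|P_t\varphi|_1\le Ct^{-1/2}|\varphi|_0$, the right side is a contraction for the norm $\sup_te^{\kappa t}|w(t)|_1$ with $\kappa$ large. So there is a unique mild solution, and it is continuous in $(f,\psi)$ as long as the Lipschitz constants stay bounded. In the linear case $f=u(t,x)\cdot p+f_0(t,x)$,
\begin{equation}\label{eq:lin}
|w|_{0,1}\le\Psi(|u|_0)(|\psi|_1+|f_0|_0),\qquad
|w(t)|_0\le|\psi|_0+\int_t^T|f_0(s)|_0\,ds .
\end{equation}
The second bound follows from the maximum principle after smoothing the data.

\begin{lemma}\label{l:hjb}
Let $\bar H(t,x,p)$ and $\partial_p\bar H$ be continuous, and suppose that
\begin{equation}\label{eq:bounds}
\begin{gathered}
|\bar H(t,x,0)|\le M,\qquad|\partial_p\bar H(t,x,p)|\le\Psi(|p|),\qquad|\psi|_3\le M,\\
|\bar H(t,x,p)-\bar H(t,y,p)|\le M(1+|p|)|x-y|.
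\end{gathered}
\end{equation}
Then $\partial_tv+\frac12\Delta v=\bar H(t,x,\nabla v)$, $v(T)=\psi$, has a unique mild solution, and $|\nabla v|_0\le R_0:=(1+M)e^{MT}$. For fixed $M$ and $\Psi$, the solution is continuous in $X$ under locally uniform convergence of $\bar H$ and $C^1$ convergence of $\psi$. If $\delta\in(0,1)$ and $\bar H$ is $\delta/2$-H\"older in $t$ with constant $L$ for $|p|\le R_0$, then $|v|_{1+\delta/2,2+\delta}\le C(M,\Psi,\delta,L)$.
\end{lemma}

\begin{proof}
For $R\ge R_0$, let $\pi:\R^d\to\R^d$ be smooth with compact support, with $|\pi(p)|\le|p|$ everywhere and $\pi(p)=p$ for $|p|\le R$. The equation with $\bar H(t,x,\pi(p))$ has a unique mild solution $v$. The difference $v(t,x+y)-v(t,x)$ solves a linear equation with terminal value at most $M|y|$ in modulus and with $|f_0(s)|_0\le M(1+|\nabla v(s)|_0)|y|$. By \eqref{eq:lin},
\[
|\nabla v(t)|_0\le M+M\int_t^T(1+|\nabla v(s)|_0)\,ds .
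\]
Gronwall's inequality gives $|\nabla v|_0\le R_0$, so the truncation is inactive. Every mild solution solves the truncated equation for large $R$. Uniqueness and continuity follow.

Finally, $\bar H(\cdot,\nabla v)$ is bounded, so the heat kernel estimates bound $\nabla v$ in $C^{\delta/2,\delta}$. Under the H\"older hypothesis $\bar H(\cdot,\nabla v)$ is then bounded in $C^{\delta/2,\delta}$, and the Schauder estimate for the heat equation \cite[Theorem IV.5.1]{LSU} applies.
\end{proof}

\subsection{The FPK equation}

Let $u\in C(Q;\R^d)$ and $m\in\mathcal P_1(\T)$. A flow $\nu\in\M$ is a \emph{weak solution} of $\partial_t\nu=\frac12\Delta\nu-\operatorname{div}(u\nu)$, $\nu_0=m$, if for all $\tau\in[0,T]$
\begin{equation}\label{eq:dual}
\langle\nu_\tau,w(\tau)\rangle-\langle m,w(0)\rangle=\int_0^\tau\langle\nu_t,u\cdot\nabla w-f\rangle\,dt
\end{equation}
whenever $w$ is smooth and $\partial_tw+\frac12\Delta w+f=0$. By smoothing $f$ and $w(\tau)$, the identity extends to mild solutions on $[0,\tau]$ with continuous $f$.

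\begin{lemma}\label{l:fpk}
There is a unique weak solution $\nu=\nu[u,m]$, and $[\nu]_{1/2}\le\sqrt d+\sqrt T|u|_0$. If $\nu'=\nu[u',m']$, then
\begin{equation}\label{eq:stab}
d_1(\nu_\tau,\nu'_\tau)\le\Psi(|u|_0)\Big(d_1(m,m')+\int_0^\tau|u(t)-u'(t)|_0\,dt\Big).
\end{equation}
The map $u\mapsto\nu[u,m]\in E$ is $C^\infty$, and each derivative is bounded on bounded sets, uniformly in $m$.
\end{lemma}

\begin{proof}
Girsanov's theorem gives a weak solution of $dX_t=u(t,X_t)\,dt+dW_t$ with initial law $m$. Its marginals satisfy \eqref{eq:dual} and the H\"older bound.

Let $\nu,\nu'$ be any weak solutions for $(u,m)$ and $(u',m')$. Let $\psi$ be smooth and $1$-Lipschitz with $\psi(0)=0$, and solve $\partial_tw+\frac12\Delta w+u\cdot\nabla w=0$, $w(\tau)=\psi$. By \eqref{eq:dual},
\[
\langle\nu'_\tau-\nu_\tau,\psi\rangle=\langle m'-m,w(0)\rangle+\int_0^\tau\langle\nu'_t,(u'-u)\cdot\nabla w\rangle\,dt .
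\]
Now \eqref{eq:lin} gives \eqref{eq:stab}, and hence uniqueness.

Taking $w=P_{\tau-\cdot}\psi$ in \eqref{eq:dual} gives $\nu_t=P_tm-\int_0^t\operatorname{div}P_{t-s}(u(s)\nu_s)\,ds$. Iterate this formula. The $j$th term is given by a $j$-linear map of $u$, whose norm in total variation is at most $C^j/\Gamma(1+j/2)$. The remainder after $j$ steps is at most $(C|u|_0)^j/\Gamma(1+j/2)$. Thus $\nu[u,m]$ is an everywhere convergent power series in $u$, with bounds independent of $m$.
\end{proof}

\section{Existence}\label{s:exist}

We freeze the graphon average, solve the game of each cluster separately, and select among the equilibria continuously in $L^1$. The fixed point is then taken in the space of graphon averages.

\subsection{Assumptions}

\begin{assumption}\label{a:g}
$g\in L^1(I^2)$, and $m_0:I\to\mathcal P_1(\T)$ is measurable.
\end{assumption}

\begin{assumption}\label{a:H}
$H$, $\partial_pH$ and $h$ are measurable in $\alpha$ and jointly continuous in the other variables. For all $(\alpha,\nu,z)\in I\times\M\times E$, the pair $(H,h)$ satisfies \eqref{eq:bounds} with the same $M$ and $\Psi$. For some $\delta\in(0,1)$,
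\[
|H(t,\alpha,x,p,\nu,z)-H(s,\alpha,x,p,\nu,z)|\le\Psi(|p|+[\nu]_{1/2}+[z]_{1/2})\,|t-s|^{\delta/2}
\]
whenever the seminorms are finite.
\end{assumption}

Example \eqref{eq:pair} is covered when $\int_I|g(\alpha,\beta)|\,d\beta$ is bounded. All graphon averages then lie in a ball of $E$, and replacing $z$ by its radial retraction onto that ball does not alter \eqref{eq:gmfg}.

\subsection{The operators $\Phi$ and $G$}

Given $(\alpha,z,\nu)$, let $v$ be the mild solution of the HJB equation with the last two arguments of $H$ and $h$ set to $(\nu,z)$. Define
\[
\Phi_{\alpha,z}(\nu)=\nu\big[-\partial_pH(\cdot,\alpha,\cdot,\nabla v,\nu,z),\,m_0(\alpha)\big].
\]
By Lemmas \ref{l:hjb} and \ref{l:fpk}, all these maps send $\M$ into one set $K=K_r$. They are continuous in $(z,\nu)$ and measurable in $\alpha$. Since $K$ is compact, $\Phi_{\alpha,z}$ is continuous in $z$ and measurable in $\alpha$ as an element of $C(K,K)$.

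Let $\Eq(\alpha,z)\subset K$ be the fixed point set of $\Phi_{\alpha,z}$. This is the set of equilibria of an ordinary MFG, which we call the \emph{frozen game}. It is nonempty by Schauder's theorem. For $\mu\in S^{1/2}$ we have $[G\mu(\alpha)]_{1/2}<\infty$ a.e., so Lemma \ref{l:hjb} makes the corresponding $v(\alpha)$ classical. Hence solutions of \eqref{eq:gmfg} correspond exactly to measurable $\mu:I\to K$ with
\begin{equation}\label{eq:incl}
\mu(\alpha)\in\Eq(\alpha,G\mu(\alpha))\quad\text{for a.e. }\alpha .
\end{equation}

\begin{assumption}\label{a:td}
For each $\mu\in S^{1/2}$, the set $\Eq(\alpha,G\mu(\alpha))$ is totally disconnected for a.e.\ $\alpha$.
\end{assumption}

This holds if the frozen games have at most countably many equilibria. In particular it holds if $H$ and $h$ do not depend on $\nu$.

\begin{lemma}\label{l:compact}
For each $r$, the set $Z_r=\{G\mu:\ \mu:I\to K_r\text{ measurable}\}$ is convex and compact in $L^1(I;E)$, and $G$ is continuous on $L^1(I;K_r)$.
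\end{lemma}

\begin{proof}
Convexity is clear, and continuity follows by dominated convergence. If $g$ is a step function on a finite grid, then $G\mu$ depends on finitely many averages of $\mu$, each in $K_r$. Replacing $g$ by $g'$ moves $G\mu$ by at most $C\|g-g'\|_{L^1}$. So $Z_r$ is totally bounded.

Suppose $G\mu_n\to z$. Choose a bounded linear injection $\iota:E\to\ell^2$. It is a homeomorphism of $K_r$ onto its image. The sequence $\iota\mu_n$ is bounded in $L^2(I;\ell^2)$. By Mazur's lemma there are convex combinations $\bar\mu_n$ of $\{\mu_j\}_{j\ge n}$ such that $\iota\bar\mu_n$ converges a.e. Then $\bar\mu_n$ converges a.e.\ to some $\mu:I\to K_r$, and $z=G\mu$.
\end{proof}

\subsection{Essential equilibria}

For $\phi\in C(K,K)$, call a relatively open set $O\subset K$ \emph{essential} if $\phi$ has no fixed point on its boundary and $\ind(\phi,O)\ne0$. Let $\Ess\phi$ be the set of points each of whose neighbourhoods contains an essential set. It is a closed set of fixed points. Let $\mathcal L\subset C(K,K)$ be the set of maps whose fixed point set is totally disconnected.

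\begin{lemma}\label{l:ess}
The multifunction $\Ess$ is nonempty valued and lower semicontinuous on $\mathcal L$.
\end{lemma}

\begin{proof}
Let $\phi\in\mathcal L$ and let $O$ be essential. We claim that $O$ meets $\Ess\phi$. The fixed points in $O$ form a compact totally disconnected set. So they can be covered by finitely many disjoint open sets of arbitrarily small diameter, with closures in $O$. By additivity of the index, one of these sets is essential. Repeating the argument gives nested essential sets shrinking to a point of $O\cap\Ess\phi$. The choice $O=K$ shows that $\Ess\phi\neq\emptyset$.

An open set meeting $\Ess\phi$ contains an essential set $O$. By the linear homotopy, $O$ is essential for every $\phi'$ near $\phi$. If also $\phi'\in\mathcal L$, then $O$ meets $\Ess\phi'$ by the claim.
\end{proof}

\subsection{Existence by selection and Schauder's theorem}

\begin{theorem}\label{t:exist}
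Under A\ref{a:g}--A\ref{a:td}, the system \eqref{eq:gmfg} has a solution.
\end{theorem}

\begin{proof}
For $z\in Z_r$ put
\[
\Sigma(z)=\{\mu\in L^1(I;K):\ \mu(\alpha)\in\Ess\Phi_{\alpha,z(\alpha)}\text{ a.e.}\}.
\]
The map $\alpha\mapsto\Phi_{\alpha,z(\alpha)}$ is measurable and lies in $\mathcal L$ a.e. By Lemma \ref{l:ess}, $\alpha\mapsto\Ess\Phi_{\alpha,z(\alpha)}$ is a measurable multifunction with nonempty compact values. So $\Sigma(z)$ is nonempty by (F2). It is also closed and decomposable.

Let $z_n\to z$ in $Z_r$ and $\mu\in\Sigma(z)$. Every subsequence has a further subsequence along which $z_n(\alpha)\to z(\alpha)$ a.e. For a.e.\ $\alpha$, we then have $\Phi_{\alpha,z_n(\alpha)}\to\Phi_{\alpha,z(\alpha)}$ within $\mathcal L$. Lemma \ref{l:ess} gives
\[
\operatorname{dist}\big(\mu(\alpha),\Ess\Phi_{\alpha,z_n(\alpha)}\big)\to0 .
\]
Selecting nearest points measurably gives $\mu_n\in\Sigma(z_n)$ with $\mu_n\to\mu$ in $L^1$. Thus $\Sigma$ is lower semicontinuous.

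By (F3), $\Sigma$ has a continuous selection $s$. By Lemma \ref{l:compact} and Schauder's theorem, $G\circ s$ has a fixed point $z\in Z_r$. Then $\mu=s(z)$ satisfies \eqref{eq:incl}.
\end{proof}

Here is a non-monotone class for which no perturbation is needed.

\begin{corollary}
Assume A\ref{a:g} and A\ref{a:H}, with
\[
H=\tfrac12|p|^2-\nabla b\cdot p-\ell(t,\alpha,x,z),\qquad h=h_1(\alpha,x,z)+h_2(x,\langle\nu_T,\varphi\rangle).
\]
Suppose $b$ and $\varphi$ are smooth and $a\mapsto h_2(\cdot,a)$ is real analytic from $\R$ to $C(\T)$. Then \eqref{eq:gmfg} has a solution.
\end{corollary}

\begin{proof}
Fix $\alpha$, and $z$ with $[z]_{1/2}<\infty$. A frozen equilibrium is determined by $a=\langle\nu_T,\varphi\rangle$. The function $w=e^{-v}$ solves $\partial_tw+\frac12\Delta w+\nabla b\cdot\nabla w=\ell w$, and the drift is $\nabla b+\nabla\log w$. The Feynman--Kac formula and Doob's transform therefore give a positive kernel $k(x,dy)$, independent of $a$, such that
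\[
a=\int_{\T}\frac{\int\varphi(y)e^{-h_2(y,a)}k(x,dy)}{\int e^{-h_2(y,a)}k(x,dy)}\,m_0(\alpha,dx).
\]
The right side is bounded and real analytic on $\R$. So the equation has finitely many roots, and A\ref{a:td} holds.
\end{proof}

\section{Generic existence}\label{s:generic}

Let $Y=C^1(Q)$. We use one of two regularity assumptions. All bounds in them are uniform in the variables not displayed.

\begin{assumption}\label{a:lip}
For $|p|,|p'|\le R$ and $\nu,\nu'\in\M$,
\begin{gather*}
|H(p,\nu)-H(p,\nu')|+|h(\nu)-h(\nu')|_2\le\Psi(R)\|\nu-\nu'\|,\\
|\partial_pH(t,p,\nu)-\partial_pH(t,p',\nu')|\le\Psi(R)\Big(|p-p'|+\sup_{s\le t}d_1(\nu_s,\nu'_s)\Big).
\end{gather*}
\end{assumption}

\begin{assumption}\label{a:smooth}
$H=H_0(t,\alpha,x,p,z)-\ell(t,\alpha,x,\nu,z)$. Every $p$-derivative of $H_0$ is continuous in $(t,x,p)$ and bounded for bounded $p$. The map $\nu\mapsto(\ell,h)$ extends to a $C^\infty$ map $E\to C(Q)\times C^2(\T)$, with each derivative bounded on $\M$. These bounds are uniform in $(\alpha,z)$.
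\end{assumption}

Note that A\ref{a:smooth} implies A\ref{a:lip}. Both hold for \eqref{eq:pair}, truncated in $z$ as above.

\subsection{A finite dimensional reduction}

\begin{lemma}\label{l:red}
Assume A\ref{a:H} and A\ref{a:lip}, and let $R>0$. There are $n\ge1$, an $n$-dimensional subspace $F\subset Y$, a cube $D\subset\R^n$ and a constant $C$ with the following property. To each
\[
\gamma=(\alpha,z,m,V)\in I\times E\times\mathcal P_1(\T)\times Y,\qquad|V|_Y\le R,
\]
correspond $C$-Lipschitz maps $f_\gamma:D\to F$ and $\nu_\gamma:D\to\M$. If $f\in F$ and $e\in Y$ have norm at most $1$, and $\nu$ is an equilibrium of the frozen game at $(\alpha,z)$ with initial law $m$ and Hamiltonian $H-V-f-e$, then
\begin{equation}\label{eq:red}
|f_\gamma(c)-f|_Y+\|\nu_\gamma(c)-\nu\|\le C|e|_Y\quad\text{for some }c\in D .
\end{equation}
Under A\ref{a:smooth}, the maps $(f_\gamma,\nu_\gamma)$ are bounded in $C^s(D)$ for every $s$, uniformly in $\gamma$.
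\end{lemma}

\begin{proof}
No constant below depends on $\gamma$. Choose $\pi$ as in Lemma \ref{l:hjb}, equal to the identity up to the gradient bound for the constant $M+R+2$. On $X$ we also use the weaker norm
\[
\|w\|_*=\Big(\int_0^T|w(t)|_1^4\,dt\Big)^{1/4}.
\]

\emph{Step 1: an equation for $v$.} For $v\in X$, let $\mathcal N(v)$ be the flow $\nu$ with $\nu=\nu[-\partial_pH(\pi(\nabla v),\nu),m]$. By \eqref{eq:stab} and A\ref{a:lip}, this is the fixed point of a contraction of $\M$ for the metric $\sup_te^{-\kappa t}d_1(\nu_t,\nu_t')$ with $\kappa$ large. Gronwall's inequality gives $\|\mathcal N(v)-\mathcal N(v')\|\le C\|v-v'\|_*$. Put
\[
\mathcal Tv=P_{T-\cdot}\,h(\mathcal N(v))+J\big[V-H(\pi(\nabla v),\mathcal N(v))\big].
\]
The map $\mathcal T:X\to X$ has bounded range. An equilibrium as in the statement satisfies
\begin{equation}\label{eq:T}
v=\mathcal Tv+Jf+Je,\qquad\nu=\mathcal N(v).
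\end{equation}
By A\ref{a:lip}, $\mathcal Tv-\mathcal Tv'\in C_1\|v-v'\|_*\,\mathcal C$, where
\[
\mathcal C=\Big\{P_{T-\cdot}\psi+J\varphi:\ |\psi|_2\le1,\ \varphi\in C(Q),\ \int_0^T|\varphi(t)|_0^4\,dt\le1\Big\}.
\]
This set is precompact in $X$. Indeed, the functions $\psi$ form a precompact subset of $C^1(\T)$. By H\"older's inequality, the part $s-t<\varepsilon$ of the integral $J\varphi$ has norm $O(\varepsilon^{1/4})$ in $X$. The remaining part is bounded and equicontinuous together with its gradient.

\emph{Step 2: a contraction.} Define $\Pi_jw$ by taking the $j$th Fej\'er mean of $w$ in $x$, then the $j$th Bernstein polynomial in $t$, and multiplying by $1-(t/T)^j$. These operators have finite rank and are uniformly bounded on $X$. Also $\|w-\Pi_jw\|_*\to0$ for each $w$, hence uniformly on $\mathcal C$. Fix $\Pi=\Pi_j$, and then $\theta>0$, such that
\[
\|(1-\Pi)w\|_*+\theta|(1-\Pi)w|_{0,1}\le\frac1{2C_1}\qquad(w\in\mathcal C).
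\]
Then $(1-\Pi)\mathcal T$ is a $\frac12$-contraction of $X$ for the equivalent norm $\|\cdot\|_*+\theta|\cdot|_{0,1}$.

\emph{Step 3: the reduced maps.} The range $W\cong\R^n$ of $\Pi$ consists of smooth functions vanishing at $T$. So $J$ maps $F=(\partial_t+\frac12\Delta)W$ isomorphically onto $W$. For $c\in W$, let $v_c$ be the solution of $v_c=c+(1-\Pi)\mathcal Tv_c$, and set
\[
f_\gamma(c)=J^{-1}(c-\Pi\mathcal Tv_c),\qquad\nu_\gamma(c)=\mathcal N(v_c).
\]
These maps are uniformly Lipschitz. Given \eqref{eq:T}, take $c=\Pi\mathcal Tv+Jf$, which lies in a fixed cube $D$. Then $v=c+(1-\Pi)\mathcal Tv+Je$, so $|v-v_c|_{0,1}\le C|e|_Y$. Since $f_\gamma(c)-f=J^{-1}\Pi(\mathcal Tv-\mathcal Tv_c)$, we obtain \eqref{eq:red}.

Under A\ref{a:smooth} the drift does not involve $\nu$. By Lemma \ref{l:fpk} and the chain rule, $\mathcal N$ and $\mathcal T$ are $C^\infty$ with each derivative uniformly bounded. The derivative of $(1-\Pi)\mathcal T$ has norm at most $\frac12$. The inverse function theorem therefore gives uniform bounds for all derivatives of $c\mapsto v_c$, and the last assertion follows.
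\end{proof}

\subsection{One cost for all graphons}

Let $\mathcal U$ be the Fr\'echet space of $C^\infty$ maps $U:E\to Y$ for which all the norms
\[
\|U\|_k=\max_{0\le j\le k}\sup_{\nu\in E}\|D^jU(\nu)\|
\]
are finite. Replacing $H$ by $H-U$ means adding the running cost $U(\nu)(t,x)$. This preserves A\ref{a:H} and A\ref{a:smooth}. Fix a countable set $\Lambda$ of unit vectors in $E^*$ which separates points.

\begin{theorem}\label{t:all}
Assume A\ref{a:H} and A\ref{a:smooth}. There is a residual, hence dense, set $\mathcal U_0\subset\mathcal U$ such that for each $U\in\mathcal U_0$ the system \eqref{eq:gmfg} with Hamiltonian $H-U$ has a solution for every $g\in L^1(I^2)$ and every measurable $m_0$.
\end{theorem}

\begin{proof}
Write $\Eq^U(\alpha,z,m)$ for the frozen equilibria with Hamiltonian $H-U$ and initial law $m$. For $\lambda\in\Lambda$ and a nonempty open interval $\mathcal I$ with rational endpoints, let
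\[
\mathcal U(\lambda,\mathcal I)=\{U:\ \mathcal I\not\subset\lambda(\Eq^U(\alpha,z,m))\text{ for all }(\alpha,z,m)\}.
\]
If $U$ lies in all of these countably many sets, then every $\lambda\in\Lambda$ is constant on each connected subset of each $\Eq^U(\alpha,z,m)$. So A\ref{a:td} holds for all $g$ and $m_0$, and Theorem \ref{t:exist} applies.

It remains to show that the interior of $\mathcal U(\lambda,\mathcal I)$ is dense. Any given element of $\mathcal U$ can be absorbed into $\ell$. Hence it suffices to find, for each $k$, interior points with arbitrarily small norm $\|\cdot\|_k$. We use Lemma \ref{l:red} with $V=0$, and put
\[
\Theta_\gamma=(f_\gamma,\lambda\circ\nu_\gamma):D\to F\times\R\cong\R^{n+1},
\]
with the sum norm on $F\times\R$. The constants below do not depend on the large integer $N$.

\emph{Step 1: a random perturbation.} Divide $\mathcal I$ into $N$ equal intervals, with middle thirds $\mathcal I_1,\dots,\mathcal I_N$. Choose smooth functions $\chi_j$, supported in the $j$th interval and equal to $1$ on $\mathcal I_j$, with $C^k$ norm at most $CN^k$. Set
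\[
\eta=N^{-k-1},\qquad\varepsilon=N^{-2}\eta^n .
\]
Let $\xi_j$ be uniform in the ball of radius $\eta$ in $F$, and let $s_j$ be uniform in $\mathcal I_j$, all independent. Define
\[
U_\xi(\nu)=\sum_{j=1}^N\chi_j(\lambda(\nu))\,\xi_j .
\]
Then $U_\xi\in\mathcal U$ and $\|U_\xi\|_k\le C/N$.

\emph{Step 2: one frozen game.} The set $\Theta_\gamma(D)$ is a Lipschitz image of an $n$-cube in $\R^{n+1}$. Its $2\varepsilon$-neighbourhood is covered by $C\varepsilon^{-n}$ balls of radius $C\varepsilon$, so it has volume at most $C\varepsilon$. The density of $(\xi_j,s_j)$ is at most $CN\eta^{-n}$. Hence, for large $N$,
\[
\mathbb P\big(\operatorname{dist}((\xi_j,s_j),\Theta_\gamma(D))\le2\varepsilon\text{ for all }j\big)\le(C/N)^N\le2^{-N}.
\]

\emph{Step 3: all frozen games.} The family $\{\Theta_\gamma\}$ is bounded in $C^s(D)$ for $s=2n(2+n(k+1))$. By (F4) it contains an $\varepsilon$-net, for the uniform norm, with at most $\exp(C\varepsilon^{-n/s})=\exp(C\sqrt N)$ elements. For large $N$ we have $2^{-N}\exp(C\sqrt N)<1$. A union bound over the net gives a realization of $(\xi_j,s_j)_{j\le N}$ such that
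\begin{equation}\label{eq:wall}
\text{for every $\gamma$ there is $j$ with }\operatorname{dist}((\xi_j,s_j),\Theta_\gamma(D))>\varepsilon .
\end{equation}

\emph{Step 4: $U_\xi$ is an interior point.} Let $\|U-U_\xi\|_0<\min(1,\varepsilon/C)$, with $C$ from \eqref{eq:red}. Given $\gamma=(\alpha,z,m,0)$, take $j$ from \eqref{eq:wall}. Suppose $\nu\in\Eq^U(\alpha,z,m)$ and $\lambda(\nu)=s_j$. Then $U(\nu)=\xi_j+e$ with $C|e|_Y<\varepsilon$, and $\nu$ is also an equilibrium for the Hamiltonian $H-\xi_j-e$. Now \eqref{eq:red} contradicts \eqref{eq:wall}. So $s_j\notin\lambda(\Eq^U(\alpha,z,m))$, and $U\in\mathcal U(\lambda,\mathcal I)$.
\end{proof}

For the untruncated model \eqref{eq:pair}, intersect the residual sets belonging to integer truncation radii. This gives one residual set of costs which works for all bounded graphons.

\subsection{Exogenous perturbations}

If the graphon is fixed and the perturbation may depend on the label, the interactions can be left as they are. We need the following lemma.

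\begin{lemma}\label{l:avoid}
Let $g\in L^1(I^2)$ and let $\mathcal Y$ be a separable Banach space. Let $q:I\times E\times\mathcal Y\to[0,\infty)$ be measurable in $\alpha$ and continuous in $(z,y)$. Suppose there is a nonzero finite dimensional subspace $F\subset\mathcal Y$ such that, for every $(\alpha,z,y)$, we have $q(\alpha,z,y+f)>0$ for a.e.\ $f$ in the unit ball of $F$. Then all $V$ in a residual subset of $C(I;\mathcal Y)$ have the following property: for each $\mu\in S^{1/2}$,
\[
q(\alpha,G\mu(\alpha),V(\alpha))>0\quad\text{for a.e. }\alpha .
\]
\end{lemma}

\begin{proof}
For integers $r,l\ge1$, let $\mathcal V$ be the set of $V$ such that $\{\alpha:q(\alpha,z(\alpha),V(\alpha))=0\}$ has measure at least $1/l$ for some $z\in Z_r$. We show that $\mathcal V$ is closed and has empty interior.

Let $V_j\in\mathcal V$ converge to $V$, with corresponding $z_j\in Z_r$. By Lemma \ref{l:compact} we may assume $z_j\to z\in Z_r$ a.e. The upper limit of the zero sets has measure at least $1/l$, and $q(\alpha,z(\alpha),V(\alpha))=0$ a.e.\ on it. So $V\in\mathcal V$.

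Suppose $\mathcal V$ contains a ball about $V$. Let $B\subset F$ be a small cube centred at $0$. Running a measure preserving space filling curve forwards and backwards gives a continuous $1$-periodic $\omega:\R\to B$ which is uniformly distributed over each period. Then $V+\omega(j\,\cdot)\in\mathcal V$ for all $j$. Along a subsequence, the corresponding $z_j$ converge a.e.\ to some $z$. Put
\[
\varphi_L(\alpha,\zeta,f)=\big(1-Lq(\alpha,\zeta,V(\alpha)+f)\big)_+ .
\]
By compactness of $B$ and dominated convergence, $\varphi_L(\alpha,z_j(\alpha),\cdot)\to\varphi_L(\alpha,z(\alpha),\cdot)$ in $L^1(I;C(B))$. Approximating the limit by step functions of $\alpha$ gives
\[
\frac1l\le\lim_j\int_I\varphi_L(\alpha,z_j(\alpha),\omega(j\alpha))\,d\alpha
=\frac1{|B|}\int_I\int_B\varphi_L(\alpha,z(\alpha),f)\,df\,d\alpha .
\]
The right side tends to $0$ as $L\to\infty$, a contradiction.
\end{proof}

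\begin{theorem}\label{t:exo}
Assume A\ref{a:g}, A\ref{a:H} and A\ref{a:lip}. For all $V$ in a residual subset of $C(I;Y)$, the system \eqref{eq:gmfg} with Hamiltonian $H-V(t,\alpha,x)$ has a solution.
\end{theorem}

\begin{proof}
Fix integers $R,l\ge1$. For $y\in Y$, let $\Phi^y_{\alpha,z}$ be the frozen map for $H-\bar y$, where $\bar y$ is the radial retraction of $y$ onto the ball of radius $R$. Choose $K=K_r$ containing the ranges of all these maps.

Let $\mathcal B\subset C(K,K)$ be the set of maps that fix every point of some compact connected set of diameter at least $1/l$. It is closed, because such sets form a compact family in the Hausdorff metric. Put
\[
q(\alpha,z,y)=\min\{1,\operatorname{dist}(\Phi^y_{\alpha,z},\mathcal B)\}+(|y|_Y-R)_+ .
\]

We check the hypothesis of Lemma \ref{l:avoid}, with $F$ given by Lemma \ref{l:red} for the radius $R+1$. It is trivial if $|y|_Y>R+1$. Otherwise let $\gamma=(\alpha,z,m_0(\alpha),y)$. For each $\lambda\in\Lambda$, the set $(f_\gamma,\lambda\circ\nu_\gamma)(D)$ is null in $F\times\R$. Apply Fubini's theorem and \eqref{eq:red} with $e=0$. For a.e.\ $f$ in the unit ball of $F$, every $\lambda\in\Lambda$ then maps the equilibria for $H-y-f$ to a null set. These equilibria are therefore totally disconnected, and $q(\alpha,z,y+f)>0$.

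Intersect the residual sets from Lemma \ref{l:avoid} over $R$ and $l$. For $V$ in the intersection, $H-V$ satisfies A\ref{a:td}, and Theorem \ref{t:exist} applies.
\end{proof}

\subsection{Further remarks on the hypotheses}\label{s:remarks}

Both examples below have $H=\frac12|p|^2-\ell$, $h=0$ and uniform $m_0$. They rely on the fact that a running cost can prescribe the law at time $T/2$.

Let $f(x_1)$ be smooth with mean zero and $|f|_0\le\frac12$. Put $\nu^f=1+\sin^2(\pi t/T)f$. Let $v^f(t,x_1)$ be the periodic mean zero solution of
\[
\partial_1(\nu^f\partial_1v^f)=\partial_t\nu^f-\tfrac12\partial_1^2\nu^f ,
\]
and set $\ell^f=-\partial_tv^f-\frac12\Delta v^f+\frac12|\nabla v^f|^2$. Then $v^f(T)=0$, and the response to the cost $\ell^f$ is $\nu^f$, whose density at time $T/2$ is $1+f$. The function $v^f$ is found by two integrations. Hence $f\mapsto\ell^f$ is smooth from $C^{k+3}$ to $C^k(Q)$ for every $k$, with bounded derivatives on bounded subsets of $\{|f|_0\le\frac12\}$.

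\begin{proposition}\label{p:none}
For every nonzero symmetric $g\in L^1(I^2)$ there is a cost $\ell(t,\alpha,x,\nu,z)$, smooth in all variables, such that A\ref{a:g}, A\ref{a:H} and A\ref{a:smooth} hold and \eqref{eq:gmfg} has no solution.
\end{proposition}

\begin{proof}
Write $\hat z(j)=\langle z_{T/2},e^{-2\pi ijx_1}\rangle$, so that $|\hat z(j)|\le Cj\|z\|$ for $j\ge1$. Put
\[
k(\alpha,z)=\sum_{j\ge1}2^{-j}\alpha^{j-1}\hat z(2j+1)\in\mathbb C .
\]
Apply Lemma \ref{l:avoid} with $\mathcal Y=F=\R$ to the functions $\big|k+|k|e^{iy}\big|+(1/l-|k|)_+$, $l\ge1$. It gives a continuous function $\rho$, which we extend continuously to $\R$, with the following property. For each $\mu\in S^{1/2}$ and a.e.\ $\alpha$, the number $k=k(\alpha,G\mu(\alpha))$ is either zero or such that $(\alpha,k)$ lies in the open set
\[
\Omega=\{(\alpha,k)\in\R\times\mathbb C:\ k+|k|e^{i\rho(\alpha)}\ne0\}.
\]
By density we may take $|\rho|\le1$. On $\Omega$, let $\vartheta(\alpha,k)\in(\rho(\alpha),\rho(\alpha)+2\pi)$ be the argument of $-k$. It is continuous, and $|\vartheta|<8$.

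Choose smooth $\chi_\pm\ge0$, bounded with all derivatives, which are positive exactly on the open sets $\{(\alpha,k,a)\in\Omega\times\R:\pm(a-\vartheta)>0\}$. Choose $\zeta(a)$, bounded with all derivatives, with $0\le\zeta'\le1$ and $\zeta(a)=a$ on $[-8,8]$. Put $B=\zeta-\chi_++\chi_-$. For $(\alpha,k)\in\Omega$ we have $B<a$ if $a>\vartheta$, and $B>a$ if $a<\vartheta$. So $a=B(\alpha,k,a)$ forces $a=\vartheta$.

With $\sigma(w)=w/\sqrt{1+|w|^2}$ and $a=\eta^{-1}\operatorname{Re}\hat\nu(1)$, define for $j\ge1$
\[
c_1=B(\alpha,k(\alpha,z),a),\qquad c_{2j}=2^{-j}\alpha^{j-1}e^{ia},\qquad c_{2j+1}=2^{-j}\sigma(\hat z(2j)).
\]
Let $f=2\eta\operatorname{Re}\sum_jc_je^{2\pi ijx_1}$, with $\eta>0$ so small that $|f|_0\le\frac12$, and let $\ell=\ell^f$. The exponential decay of the coefficients gives smoothness, A\ref{a:H} and A\ref{a:smooth}.

Suppose $\mu$ is a solution, and evaluate $a$, $k$ and $c_j$ along it. The $j$th Fourier coefficient of $\mu(T/2,\alpha)$ is $\eta c_j(\alpha)$. For $j=1$ this says $a=B(\alpha,k,a)$. Hence $e^{-ia}k=-|k|$ a.e. The coefficient of order $2j$ of $G\mu(\alpha)$ is
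\[
w_j(\alpha)=\eta2^{-j}\int_Ig(\alpha,\beta)\beta^{j-1}e^{ia(\beta)}\,d\beta ,
\]
and that of order $2j+1$ is $\eta2^{-j}\int_Ig(\alpha,\beta)\sigma(w_j(\beta))\,d\beta$. By the symmetry of $g$,
\[
-\int_I|k|\,d\alpha=\int_Ie^{-ia}k\,d\alpha=\sum_{j\ge1}2^{-j}\int_I\overline{w_j}\,\sigma(w_j)\,d\beta .
\]
Each integrand on the right is nonnegative, so all $w_j$ vanish a.e. Thus for a.e.\ $\alpha$ all moments of $g(\alpha,\cdot)e^{ia(\cdot)}\in L^1(I)$ vanish. This gives $g=0$, a contradiction.
\end{proof}

So A\ref{a:td} cannot be omitted from Theorem \ref{t:exist}, and the exceptional sets in Theorems \ref{t:all} and \ref{t:exo} can be nonempty.

The second example concerns \cite[Theorem 16]{CHHJS}. That theorem asserts the existence of a solution continuous in $\alpha$ for every cost $\ell_1[\mu]$ which is bounded, regular in $(t,x)$, continuous in $\alpha$, and Lipschitz in $\mu$ for the metric $\sup_{t,\alpha}d_1$. The set on which Schauder's theorem is applied there is not compact, since it has no equicontinuity in $\alpha$.

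The statement itself fails in this generality, as one sees from the Lipschitz retraction of $\ell^\infty$ onto $c_0$ \cite{Li}. Let $y_n$ be the point of $[0,\frac12]$ nearest to $2\langle\mu(T/2,1/n),\cos2\pi x_1\rangle$. Put
\[
\theta(1)=\tfrac12,\qquad\theta\big(\tfrac1{n+1}\big)=\Big(y_n-\limsup_jy_j\Big)_+,\qquad\theta(0)=0,
\]
and interpolate linearly. Then $\theta$ is continuous in $\alpha$ and Lipschitz in $\mu$. So $\ell_1[\mu]=\ell^f$ with $f=\theta(\alpha)\cos2\pi x_1$ meets those hypotheses. A solution would have $y_n=\theta(1/n)\to0$. The recursion would then give $\theta(1/n)=\frac12$ for all $n$, which is impossible.

\section{Uniqueness of GMFG}\label{s:unique}

Suppose $H=H_0(t,\alpha,x,p)-\ell(t,\alpha,x,\nu,z)$. At the label $\alpha$, define
\[
\mathcal D_\alpha(\nu,z;\nu',z')=\int_0^T\langle\nu_t-\nu_t',\ell(\nu,z)-\ell(\nu',z')\rangle\,dt+\langle\nu_T-\nu_T',h(\nu,z)-h(\nu',z')\rangle .
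\]

\begin{assumption}\label{a:mono}
$H$ has the above form, with $H_0$ convex in $p$. Whenever $\mu,\mu'\in S^{1/2}$ differ on a set of positive measure,
\[
\mathcal D_\alpha(\mu(\alpha),G\mu(\alpha);\mu'(\alpha),G\mu'(\alpha))\ge0
\]
on a subset of $\{\alpha:\mu(\alpha)\ne\mu'(\alpha)\}$ of positive measure.
\end{assumption}

The displayed quantity vanishes where $\mu(\alpha)=\mu'(\alpha)$. So the inequality in A\ref{a:mono} follows if its integral over $\alpha$ is nonnegative, which is the type of condition used in \cite{LS}. As printed, the monotonicity assumption of \cite{CHHJS} requires strict positivity at one fixed label for all $\mu\neq\mu'$, and this fails when the two families agree at that label. Its natural measurable version, strict positivity on a set of positive measure depending on the pair, also implies the inequality.

\begin{theorem}\label{t:unique}
Under A\ref{a:g}, A\ref{a:H} and A\ref{a:mono}, the system \eqref{eq:gmfg} has exactly one solution, up to a null set of labels.

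Suppose also that $m_0$, $H$, $\partial_pH$ and $h$ are jointly continuous in all variables, and that $\alpha\mapsto g(\alpha,\cdot)$ is continuous into $L^1(I)$. Then the solution has a version in
\[
C(I;C^{1,2}(Q))\times C([0,T]\times I;\mathcal P_1(\T))
\]
which solves \eqref{eq:gmfg} for every $\alpha$. If $H$ and $h$ do not depend on $\nu$, existence and this regularity hold without A\ref{a:mono}.
\end{theorem}

\begin{proof}
We begin with the computation of Lasry and Lions \cite{LL}. Let $\nu\in\Eq(\alpha,z)$ and $\nu'\in\Eq(\alpha,z')$ have value functions $v$ and $v'$. Put
\[
\mathcal R(p',p)=H_0(p')-H_0(p)-\partial_pH_0(p)\cdot(p'-p)\ge0 .
\]
Apply \eqref{eq:dual} with $w=v-v'$ to both flows and subtract. This gives
\[
\mathcal D_\alpha(\nu,z;\nu',z')=-\int_0^T\big(\langle\nu_t,\mathcal R(\nabla v',\nabla v)\rangle+\langle\nu'_t,\mathcal R(\nabla v,\nabla v')\rangle\big)\,dt .
\]
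If $\mathcal R(p',p)=0$, then $p'$ minimizes $\mathcal R(\cdot,p)$, so $\partial_pH_0(p')=\partial_pH_0(p)$. Hence if $\mathcal D_\alpha=0$, the two drifts agree $\nu_t\,dt$-a.e., and $\nu=\nu'$ by Lemma \ref{l:fpk}. Therefore
\begin{equation}\label{eq:strict}
\nu\ne\nu'\quad\Longrightarrow\quad\mathcal D_\alpha(\nu,z;\nu',z')<0 .
\end{equation}
Together with A\ref{a:mono}, this proves uniqueness.

For existence, fix $\mu\in S^{1/2}$, $z=G\mu$ and distinct $\nu,\nu'\in K$. We claim that
\begin{equation}\label{eq:local}
\mathcal D_\alpha(\nu,z(\alpha);\nu',z(\alpha))\ge0\quad\text{for a.e. }\alpha .
\end{equation}
If not, there are $\varepsilon>0$ and a set $A$ of positive measure such that $\mathcal D_\alpha(\nu,\zeta;\nu',\zeta')\le-\varepsilon$ whenever $\alpha\in A$ and $\zeta,\zeta'$ are at distance less than $\varepsilon$ from $z(\alpha)$. Shrink $A$ so that, for some $n$,
\[
\int_I(|g(\alpha,\beta)|-n)_+\,d\beta<\frac{\varepsilon}{2\sqrt d}\quad(\alpha\in A),\qquad0<|A|<\frac{\varepsilon}{2n\sqrt d}.
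\]
The diameter of $\M$ is at most $\sqrt d$. So changing $\mu$ on $A$ moves $G\mu(\alpha)$ by less than $\varepsilon$ for $\alpha\in A$. The two families obtained from $\mu$ by putting $\nu$, respectively $\nu'$, on $A$ then violate A\ref{a:mono}. This proves the claim.

By separability and continuity, \eqref{eq:local} holds for all $\nu,\nu'\in K$ outside a single null set. By \eqref{eq:strict}, $\Eq(\alpha,z(\alpha))$ is a single point for a.e.\ $\alpha$. Thus A\ref{a:td} holds, and Theorem \ref{t:exist} gives a solution.

Under the continuity hypotheses, $z=G\mu$ is continuous and \eqref{eq:local} holds for every $\alpha$. So $\Eq(\alpha,z(\alpha))$ is a single point for every $\alpha$. This is also true when $H$ and $h$ do not depend on $\nu$. That point has closed graph in $I\times K$, so it is continuous in $\alpha$, and it equals $\mu(\alpha)$ a.e. By Lemma \ref{l:hjb}, the corresponding $v(\alpha)$ is continuous in $X$ and bounded in $C^{1+\delta/2,2+\delta}$. It is therefore continuous in $C^{1,2}(Q)$.
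\end{proof}

\section{Concluding remarks}\label{s:concl}

Within the class A\ref{a:H}, the GMFG equations can fail to be solvable only if some frozen games have nontrivial connected sets of equilibria. Under A\ref{a:smooth}, one arbitrarily small change of the intra-cluster cost removes all such sets, whatever the network. The theorems allow non-quadratic Hamiltonians and discontinuous graphons, two of the extensions discussed in \cite[Section 6]{CHHJS}.

Several restrictions remain. The state space is the torus, the diffusion is constant, and the couplings are bounded and nonlocal, so the results do not contain those of \cite{LS} or \cite{Dj}. Outside Theorem \ref{t:unique}, the solutions are only shown to be measurable in $\alpha$. The costs in Theorem \ref{t:all} and Proposition \ref{p:none} may depend, at time $t$, on the mean field at other times. For the pairwise model \eqref{eq:pair} on a bounded graphon, Theorem \ref{t:exo} gives solvability for generic exogenous costs with the interactions unchanged. We do not determine whether that particular model has exceptional costs.

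\section{Appendix}

\subsection*{Notation}
We write $\langle m,\psi\rangle=\int\psi\,dm$. The supremum norm is $|\cdot|_0$, the norm of $C^k(\T)$ is $|\cdot|_k$, and $|w|_{0,1}=\sup_t|w(t)|_1$ is the norm of $X$. On $Y$ we use $|V|_Y=|V|_0+|\partial_tV|_0+|\nabla V|_0$. The spaces $C^{\delta/2,\delta}$ and $C^{1+\delta/2,2+\delta}$ are the usual parabolic H\"older spaces on $Q$. A set is residual if it contains a countable intersection of dense open sets.

Let $\mathbb F$ be the completion of the finite signed measures on $\T$ for the norm
\[
\|m\|_{\mathbb F}=\sup\{\langle m,\psi\rangle:\ |\psi(0)|\le1,\ \operatorname{Lip}\psi\le1\}.
\]
Then $E=C([0,T];\mathbb F)$ with the supremum norm, and
\[
[z]_{1/2}=\sup_{s\ne t}\frac{\|z_t-z_s\|_{\mathbb F}}{|t-s|^{1/2}} .
\]

\subsection*{Quoted results}
\begin{itemize}
\item[(F1)] \cite[Theorem 11.1]{Am}. Let $K$ be a compact convex subset of a Banach space, $\phi\in C(K,K)$, and $O\subset K$ relatively open with no fixed point on its boundary. There is an integer $\ind(\phi,O)$, which equals $1$ for $O=K$ and vanishes if $O$ contains no fixed point. It is additive over finitely many disjoint open subsets covering the fixed points in $O$. It is invariant under homotopies without fixed points on the boundary.
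\item[(F2)] \cite[Theorems 18.13 and 18.19]{AB}. A measurable multifunction from $I$ to the nonempty compact subsets of a Polish space has a measurable selection. The selection can be taken to be a nearest point to a given measurable function.
\item[(F3)] \cite{Fr,BC}. Let $E$ be a separable Banach space. A subset of $L^1(I;E)$ is decomposable if it contains $1_A\mu+1_{I\setminus A}\mu'$ whenever it contains $\mu,\mu'$ and $A$ is measurable. A lower semicontinuous multifunction from a compact metric space to the nonempty closed decomposable subsets of $L^1(I;E)$ has a continuous selection.
\item[(F4)] \cite{KT}. Let $D\subset\R^n$ be a cube and $0<\varepsilon<1$. A bounded subset of $C^s(D;\R^l)$ contains an $\varepsilon$-net, for the uniform norm, with at most $\exp(C\varepsilon^{-n/s})$ elements, where $C$ does not depend on $\varepsilon$.
\end{itemize}

\end{document}
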